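# A cancelling pair of neurons absorbs the weight norm and delays specialization in extensive-width cubic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an odd activation function, two neurons with opposite weights cancel. Such pairs have been seen as a transient in simulations of wide teacher–student networks trained at fixed Frobenius norm. Here we ask what becomes of the first one. We study the population gradient flow of the cubic Hermite mode of the loss, with a Gaussian teacher, width $k$ proportional to the dimension $d$, and student weights constrained to have zero sum and fixed total norm. From random initialization, we prove that two students anti-align at time $(\frac14+o(1))\sqrt{d/\log k}$, before any student finds a teacher neuron. This pair then absorbs a fraction $1-o(1)$ of the squared norm of the layer. All other neurons shrink along an explicit curve, and the loss halves although no feature is learned. As a result, no neuron specializes before time $d^{2/3}/\mathrm{polylog}\,d$, whereas the single-neuron estimate predicts specialization by time $d^{1/2}$.

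## I. Introduction

A two-layer network learning from a teacher typically spends a long time on a plateau before its neurons specialize, that is, align with individual teacher neurons [2]. For one neuron, the length of the plateau is set by the lowest Hermite degree that carries signal [3]. When the width $k$ is proportional to the input dimension $d$, each neuron also feels the other students, whose combined force is as large as the teacher's.

Zhou, Barbier and Goldt [1] recently analyzed this regime for stochastic gradient descent (SGD) at fixed Frobenius norm. When the cubic mode drives specialization, they estimate its onset in the gradient-flow limit at

$$\Theta\big(k^{5/2}/(\eta\sqrt{\log k})\big)\tag{1}$$

steps of size $\eta$. The estimate assumes that all neurons keep the same norm and that the leading teacher–student overlaps keep growing at the single-neuron rate. For odd activations, their simulations also show some students anti-aligning with each other, which they describe as transient.

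Anti-alignment interacts with the norm constraint. An anti-aligned pair outputs zero whatever its norm, while every other unspecialized neuron adds to the loss. Since only the sum of the squared norms is fixed, the network could lower its loss by moving norm into the pair. We ask whether this happens from a random start, and whether it happens before the teacher is found.

### A. Contributions

We answer both questions for the cubic-mode flow underlying (1), with centered weights and no quadratic mode (Sec. II). The results hold for every limiting ratio $k/d\in(0,\infty)$.

1. *The first macroscopic overlap is between two students.* We find the time at which it appears, including the constant.
2. *That pair absorbs the norm.* All neuron norms and the loss are described by one scalar equation.
3. *Specialization is delayed by a power of the width.* In the units of (1), it requires at least $k^{8/3}/(\eta\,\mathrm{polylog}\,k)$ steps. Both assumptions behind (1) therefore fail for this flow.

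### B. Further related work

*Learning many features.* Rigorous analyses of Hermite degrees above two usually suppress the interaction between unspecialized students. They use a small initialization [4–6], a correlation loss [7], or an orthogonality constraint [8]. The idea that the largest initial overlap wins comes from this literature. Zhou, Xu, Du and Fazel [9] allow a standard initialization and find that norm moves toward the teacher. Their setting has even activations, polylogarithmically many teacher neurons and at least $d^3$ students. Martin, Biroli and Bach [10] treat proportional width for quadratic activations. We know of no earlier rigorous analysis that follows fully interacting cubic neurons at proportional width through their first instability.

*Cancelling pairs.* Diverging components that nearly cancel are a classical degeneracy of tensor approximation [11]. For the cubic loss with an orthonormal teacher, Arjevani and Vinograd [12] exhibit an unbounded curve of critical points on which two neurons diverge in opposite directions. Martinelli et al. [13] find flat channels on which two output weights diverge, and we use midpoint and difference coordinates similar to theirs. In our setting the growth is driven by the constraint and drains the rest of the layer. It resembles condensation in mass-transport models [14], and we use the word in that sense.

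## II. Teacher–student setup and the flow on the plateau

*Task and architecture.* Let $V$ and $G$ be independent $k\times d$ matrices with i.i.d. $\mathsf N(0,1/d)$ entries, and let $k/d\to\gamma\in(0,\infty)$. The rows $v_i$ of $V$ are the teacher neurons, and the rows $w_a$ of $W$ are the students. These are the weights of [1] divided by $\sqrt d$. As in [1], put

$$Q_p^{00}=\frac1k\sum_{i,j}(v_i\cdot v_j)^p,\quad Q_p^{01}=\frac1k\sum_{i,a}(v_i\cdot w_a)^p,\quad Q_p^{11}=\frac1k\sum_{a,b}(w_a\cdot w_b)^p,$$

and $\mathcal L_p=Q_p^{00}-2Q_p^{01}+Q_p^{11}$. With only a linear and a cubic Hermite mode, the loss decomposition of [1] reads $\mu_1^2\mathcal L_1+\mu_3^2\mathcal L_3/6$. For Gaussian inputs $x$, it is exact at all norms if each neuron computes

$$\mu_1\,w\cdot x+\tfrac{\mu_3}{6}\big[(w\cdot x)^3-3|w|^2\,w\cdot x\big].$$

*Training.* The linear mode relaxes first. We subtract the teacher's linear component from the labels, as in [15], so that this mode vanishes exactly when $\sum_aw_a=0$. We impose this condition and the norm constraint $\|W\|_F^2=k$. With $P=I-\mathbf 1\mathbf 1^\intercal/k$, the constrained gradient flow of $\frac k6\mathcal L_3$ is

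$$\dot W=P\big[(WV^\intercal)^{\odot2}V-(WW^\intercal)^{\odot2}W\big]+\Lambda W,\qquad \Lambda=Q_3^{11}-Q_3^{01}.\tag{2}$$

It starts from $W(0)=\sqrt k\,PG/\|PG\|_F$.

Apart from the projection $P$, the resulting drift of $v_i\cdot w_j$ is the function $\mathcal F_{ij}$ of [1, App. E] at $r=3$. A number $n$ of steps corresponds to $t=\eta\mu_3^2n/(kd)$. The estimate (1) thus predicts specialization at a constant multiple of

$$t_*=\tfrac14\sqrt{d/\log k}.$$

## III. Results: condensation of the norm

### A. The main theorem

Let $\phi:\mathbb R\to(0,1)$ solve

$$\dot\phi=-2\phi^3(1-\phi),\qquad\phi(0)=1/4.\tag{3}$$

It decreases from $\phi(-\infty)=1$, and $\phi(t)\sim1/(2\sqrt t)$ as $t\to\infty$.

**Theorem.** *Consider the flow (2) with $k/d\to\gamma\in(0,\infty)$. There is a constant $C_*$ such that, with probability tending to one, there are two students $a,b$ and a time $t_c=(1+o(1))t_*$ for which the following holds. Uniformly for*

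$$0\le t\le T:=d^{2/3}/(\log k)^{C_*},$$

*and with $\phi=\phi(t-t_c)$:*

1. *Both $|w_a|^2/k$ and $|w_b|^2/k$ equal $(1-\phi)/2+o(1)$, while $|w_a+w_b|=O(1)$.*
2. *Every other student has $|w_c|^2=(1+o(1))\phi$.*
3. *$\mathcal L_3=1+\phi^3+o(1)$ and $Q_2^{11}/k=(1-\phi)^2+o(1)$.*
4. *The cosine between any student and any teacher neuron is at most $(\log k)^{C_*}/\sqrt d$ in absolute value.*

The loss therefore drops from $2$ to $1$, the loss of the zero function, within a window of length $o(t_*)$. It then stays on this second plateau until at least time $T$.

The proof applies verbatim to the centered teacher $PV$. For that teacher the labels need no preprocessing, and $\sum_aw_a=0$ is the linear matching condition of [1].

### B. The mechanism

We first explain the result informally.

*Two students beat a student and a teacher.* The largest initial overlaps of either kind have size $\rho=2\sqrt{\log k/d}$. A teacher–student overlap obeys $\dot\omega\approx\omega^2$. A student–student overlap $-x$ obeys $\dot x\approx2x^2$, because both neurons move. The latter blows up first, at time $1/(2\rho)=t_*$.

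*The pair grows.* For an ordinary neuron, the outward force $\Lambda w$ balances the self-interaction $-|w|^4w$. In an anti-aligned pair the partner cancels the self-interaction, so the pair grows at rate $\Lambda$. If the other neurons have squared norm $\phi$, then $\Lambda\approx\phi^3$, which gives (3).

*Small neurons turn slowly.* Their cosines with the teacher obey $\dot\omega\approx\sqrt\phi\,\omega^2$. Since $\int\sqrt\phi\,dt$ grows like $t^{3/4}$, it reaches $\sqrt d$ only at $t\approx d^{2/3}$.

### C. Outline of the proof

At proportional width, worst-case bounds on the effect of third neurons are too large by a factor $\sqrt d$. We show instead that well-behaved trajectories are Lipschitz functions of the Gaussian data. Concentration and exchangeability then keep them well behaved (Apps. A and B).

Several pairs may be nearly tied. We separate them by a change of the initialization that barely alters its probability (App. C), a device related to [16]. Finally, we compare the other $k-2$ neurons with a flow without student–student forces, while tracking the pair explicitly (Apps. D and E).

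## IV. Discussion

The theorem concerns a noiseless flow with the linear constraint imposed. It does not cover SGD noise, or activations such as $\tanh$ whose Hermite coefficients depend on the norm in a more complicated way. We expect the exponent $2/3$ to be sharp, but prove only the lower bound.

The result does not conflict with the simulations in [1]. At $k=d=560$ one has $t_*\approx2.4$. This is less than the time $\frac12\log k\approx3.2$ that a pair needs to grow, so the two scales have not yet separated.

A learned quadratic mode rules out condensation, because $W^\intercal W=V^\intercal V$ forces $|w_a|\le\|V\|=O(1)$. In [1], quadratic shielding gains a constant factor by filtering noise. Our result gives it a second role: it blocks a mechanism that costs a power of $k$.

## V. Concluding perspectives

The factor two that favors student pairs is present for every odd degree, and also when each neuron is normalized separately. In the latter case no pair can absorb norm, and we expect almost all students to pair up instead. Proving this at proportional width would require following extensively many collisions.

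## Appendix A: Notation and two tools

Put

$$L=\log k,\quad\delta=d^{-1/2},\quad\rho=2\delta\sqrt L,\quad\delta_0=L^{1/20}\delta,\quad\zeta=L^{-1/5}.$$

Then $t_*=1/(2\rho)$ and $\delta_0/\rho=o(\zeta)$. Constants $C$ depend only on $\gamma$, and $d$ is large. We write $\|\cdot\|$ for the operator norm. Differential inequalities for maxima and norms hold almost everywhere.

Stack $W$ and $V$ into a $2k\times d$ matrix $Z$ with rows $z_\alpha$. Indices $a,b,c$ denote students and $i$ denotes a teacher. Let $\Omega=ZZ^\intercal$ have entries $q_{\alpha\beta}$, and call its off-diagonal entries *overlaps*. Put $s_a=|w_a|^2$ and $S=\mathrm{diag}(s_a)$.

Define the $k\times2k$ matrix $A$ by $A_{ai}=q_{ai}^2$, $A_{ab}=-q_{ab}^2$ for $b\ne a$, and $A_{aa}=0$. Let $F=AZ$. Then (2) becomes

$$\dot w_a=(\Lambda-s_a^2)w_a+F_a-g,\qquad g=\frac1k\sum_b(F_b-s_b^2w_b),\qquad\Lambda=\frac1k\sum_b(s_b^3-F_b\cdot w_b).$$

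With $X_{a\beta}=\sum_{\nu\ne a,\beta}A_{a\nu}q_{\nu\beta}-g\cdot z_\beta$ for $\beta\ne a$,

$$\begin{aligned}\dot q_{ab}&=-(s_a+s_b)q_{ab}^2+(2\Lambda-s_a^2-s_b^2)q_{ab}+X_{ab}+X_{ba},\\ \dot q_{ai}&=|v_i|^2q_{ai}^2+(\Lambda-s_a^2)q_{ai}+X_{ai},\\ \dot s_a&=2(\Lambda-s_a^2)s_a+2(F_a-g)\cdot w_a.\end{aligned}\tag{A1}$$

For two configurations $Z,Z'$ write $\Delta f=f-f'$ and $\bar f=(f+f')/2$. Suppose both satisfy $\|Z\|\le C$ and $\sum_{\beta\ne\alpha}q_{\alpha\beta}^4\le C\delta_0^2$ for every $\alpha$. Then $\|\Delta\Omega\|_F\le C\|\Delta Z\|_F$, the rows of $A$ have norm $O(\delta_0)$, and $\|\Delta(F-S^2W)\|_F\le C\sqrt k\,\delta_0\|\Delta Z\|_F$. Cauchy–Schwarz gives

$$|F_a|+|g|\le C\delta_0,\qquad|\Delta X_{a\beta}|+|\Delta(F_a\cdot w_a)|+|\Delta g|+|\Delta\Lambda|\le C\delta_0\|\Delta Z\|_F.\tag{A2}$$

If the fourth-moment bound holds only after omitting $q_{12}$, the bounds on $g$ and $\Lambda$ are unchanged. The others hold after omitting the summands that contain $q_{12}$.

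The data are $\xi=(G,V)$. An event is *symmetric* if it is invariant under relabeling students, relabeling teachers, and $\xi\mapsto-\xi$. The flow commutes with these maps.

**Lemma 1.** *Fix $\Gamma>0$. Suppose each of $n$ functions on an event $\mathcal E$ satisfies $|f(\xi)-f(\xi')|\le K(\|\xi-\xi'\|_F+\omega)$. Then on $\mathcal E$, outside a set of probability $d^{-\Gamma}$, all of them satisfy*

$$|f-\mathbb E[f\mid\mathcal E]|\le C_\Gamma K\big(\omega+\delta\sqrt{L+\log n}\big).$$

*Proof.* We may assume $\mathbb P(\mathcal E)\ge d^{-\Gamma}$. The McShane extension $\tilde f(\xi)=\inf_{\xi'\in\mathcal E}\{f(\xi')+K\|\xi-\xi'\|_F\}$ is $K$-Lipschitz and within $K\omega$ of $f$ on $\mathcal E$. Gaussian concentration [17] states that $\mathbb Ee^{\theta(\tilde f-\mathbb E\tilde f)}\le e^{\theta^2K^2\delta^2/2}$ for all real $\theta$. By Jensen's inequality,

$$|\mathbb E[\tilde f\mid\mathcal E]-\mathbb E\tilde f|\le K\delta\sqrt{2\Gamma\log d}.$$

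A Chernoff bound and a union bound finish the proof. ∎

We apply Lemma 1 at times in a grid of mesh $d^{-C}$. All tracked quantities have time derivatives bounded by a fixed power of $d$, so a fine grid transfers the bounds to all times. For $\Gamma$ large, the polynomially many exceptional sets have total probability $o(1)$.

**Lemma 2.** *Let $Z,Z'$ be two solutions of (2), possibly with different teachers, with operator norms at most $C$. Let $J$ be a set of student pairs in which each student appears at most twice. Let $\vartheta$ bound $\max|s_a-1|+\max_{b\ne c}|q_{bc}|$ in both configurations. Then*

$$\frac d{dt}\|\Delta Z\|_F\le\kappa_J\|\Delta Z\|_F+\min\Big\{2(1+\vartheta)\max_J(|q|+|q'|)\,\|\Delta Z\|_F,\ \ C|J|^{1/2}\max_J(q^2+q'^2)\Big\},$$

*where, with the first maximum taken over overlaps outside $J$,*

$$\kappa_J=C\max(|q|+|q'|)+\|P\bar A\|+\max_a|\bar\Lambda-\overline{s_a^2}|.$$

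*Proof.* Both $W$ and $W'$ are centered and have the same Frobenius norm. Hence $P\Delta W=\Delta W$ and $\langle\Delta W,\Delta(\Lambda W)\rangle=\bar\Lambda\|\Delta W\|_F^2$. Next,

$$\Delta w_a\cdot\Delta(s_a^2w_a)=\overline{s_a^2}\,|\Delta w_a|^2+\tfrac12\Delta(s_a^2)\Delta s_a\ge\overline{s_a^2}\,|\Delta w_a|^2.\tag{A3}$$

Finally,

$$\langle\Delta W,\Delta F\rangle=\langle\Delta W,P\bar A\Delta Z\rangle-2\sum_{a<b}\bar q_{ab}(\Delta q_{ab})^2+2\sum_{a,i}\bar q_{ai}\Delta q_{ai}\,\Delta w_a\cdot\bar v_i.$$

All terms outside $J$ are covered by $\kappa_J$.

The number $\Delta q_{ab}$ is the average of $\Delta w_a\cdot w_b+\Delta w_b\cdot w_a$ and the same expression with $w'$. In either configuration, the $J$-neighbors of a student have a Gram matrix of norm at most $1+\vartheta$. Thus

$$\sum_J(\Delta q_{ab})^2\le2(1+\vartheta)\|\Delta Z\|_F^2,$$

which gives the first bound on the terms in $J$. For the second, write $2\bar q\,\Delta q=\Delta(q^2)$ and apply Cauchy–Schwarz. ∎

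## Appendix B: The first outlier

Let $H$ be the set of student pairs with $q_{ab}(0)\le-0.95\rho$. With probability $1-o(1)$, the following symmetric event $\mathcal E_0$ holds.

- $\|Z(0)\|\le C_0$, every $|z_\alpha(0)|^2$ is $1+O(\rho)$, $\|PG\|_F^2=k(1+O(\delta))$, and $|w_a(0)-G_a|\le C\delta$.
- Every overlap is at most $(1+o(1))\rho$ in absolute value, and some $q_{ab}(0)\le-(1-o(1))\rho$.
- The pairs in $H$ are disjoint, and $|H|\le k^{1/5}$.

The first item consists of standard Gaussian bounds. For the others, the cosines between rows of $\xi$ are pairwise independent, and each lies below $-\theta\rho$ with probability $k^{-2\theta^2+o(1)}$. First and second moments then suffice, since $2-2(0.95)^2<1/5$ and $3-4(0.95)^2<0$. On $\mathcal E_0$, the map $\xi\mapsto Z(0)$ is $C$-Lipschitz.

Let $h=\max_H(-q_{ab})$. Let $y$ be the maximum of $\rho$ and all absolute overlaps. Let $y_\circ$ be the same maximum with $H$ omitted. A trajectory is *controlled* on $[0,t]$ if $\xi\in\mathcal E_0$ and, on that interval, $h\le L^2\rho$ and

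$$\|Z\|\le2C_0,\qquad\max_\alpha\sum_{\beta\ne\alpha}q_{\alpha\beta}^4\le\delta_0^2,\qquad\|PA\|\le\zeta y,\qquad\max|X_{a\beta}|\le\zeta y^2.\tag{B1}$$

**Lemma 3.** *A controlled trajectory satisfies*

$$|s_a-1|+|\Lambda-1|\le C(\delta_0+\rho e^{-t}),\qquad\|Z\|\le(1+o(1))C_0,\tag{B2}$$

$$\begin{gathered}y=\max(h,y_\circ)=(1+o(1))h,\qquad\int_0^ty_\circ\le C,\\ \int_0^th=\tfrac12\log(h/\rho)+o(1),\qquad t=t_*\big(1-\rho/h+o(1)\big).\end{gathered}\tag{B3}$$

*Any two trajectories controlled on $[0,t]$ satisfy*

$$\|\Delta Z(t)\|_F\le C\frac{h(t)h'(t)}{\rho^2}\|\Delta\xi\|_F,\qquad\|\Delta Z(t)\|_F\le C\big(\|\Delta\xi\|_F+d^{-1/3}\big).\tag{B4}$$

*Proof.* The $s_a$ average to one. By (A1) and (A2), $\omega=\log(\max s_a/\min s_a)$ satisfies $\dot\omega\le-\omega+C\delta_0$ while $\omega\le1$. This gives the first part of (B2). Consequently

$$\dot q_{ab}=-2q_{ab}^2+O\big((\zeta+e^{-t})y^2\big),\qquad\dot q_{ai}=q_{ai}^2+O\big((\zeta+e^{-t})y^2\big).\tag{B5}$$

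On $[0,L]$, overlaps move by only $O(L\rho^2)$. Afterwards, while $y\le2h$, we have $\dot h=(2+O(\zeta))h^2$. For a negative student–student overlap, $\theta=|q|/h$ therefore obeys

$$h\,\frac{d\theta}{dh}=\theta^2-\theta+O(\zeta).\tag{B6}$$

For every other overlap, $h\,d\theta/dh\le\theta^2/2-\theta+O(\zeta)$.

Outside $H$, the initial value of $\theta$ is at most $0.96$ in the first case and $1+o(1)$ in the second. In both cases the drift stays below $-\theta/30+C\zeta$, so

$$y_\circ/h\le(1+o(1))(\rho/h)^{1/30}+C\zeta.$$

An overlap in $H$ that changes sign remains $O(\zeta h)$. Thus $y\le2h$ persists. Integrating with $dt=dh/((2+O(\zeta))h^2)$ gives (B3), because $\zeta\log L\to0$.

The equation $\dot W=PAZ+P(\Lambda-S^2)W$ and the bound $\int(\zeta y+\delta_0+\rho e^{-t})=o(1)$ give the second part of (B2).

For (B4), apply Lemma 2 with $J=H\cup H'$. Here $\int\kappa_J\le C$ and $\vartheta\le CL^2\rho$. The first alternative in the lemma and (B3) give the first inequality. The second alternative gives the other, since $|J|^{1/2}\int(y^2+y'^2)\le Ck^{1/10}L^2\rho\le d^{-1/3}$. ∎

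**Proposition 4.** *With probability $1-o(1)$, the trajectory is controlled up to the time $\tau=(1+o(1))t_*$ at which $h=L^2\rho$.*

*Proof.* By continuity, it suffices to improve each bound in (B1) by a fixed factor. Lemma 3 does this for the first.

Fix a grid time $t$ and a dyadic $M\in[1,4L^2]$. Let $\mathcal E$ be the symmetric event that the trajectory is controlled on $[0,t]$ and $M\rho/2<y(t)\le M\rho$.

*Fourth moments.* By symmetry, $\mathbb E[q_{\alpha\beta}\mid\mathcal E]$ depends only on the types of $\alpha$ and $\beta$. It is $O(\delta)$ because the rows of $\Omega$ have bounded norm.

Apply Lemma 1 and the second bound of (B4) to all signed sums $j^{-1/2}\sum\pm q_{\alpha\beta}$ of $j$ overlaps in one row. There are at most $2k(4ek/j)^j$ such sums. The $j$th largest absolute overlap in any row is therefore at most

$$C\delta\sqrt{\log(4ek/j)}+Cd^{-1/3}j^{-1/2}.$$

Summing fourth powers gives $C\delta^2=o(\delta_0^2)$.

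*Operator norm.* For vectors $e,\tilde e$ of norm at most one,

$$|\Delta(e^\intercal A\tilde e)|\le2\|\Delta\Omega\|_F\Big(\sum_{a\ne\beta}e_a^2\tilde e_\beta^2\,\bar q_{a\beta}^2\Big)^{1/2}\le C\min\{M\rho,\|e\|_\infty,\|\tilde e\|_\infty\}\|\Delta Z\|_F.$$

Split each vector into its $j=\lceil k/\sqrt L\rceil$ largest coordinates and a remainder of sup norm at most $j^{-1/2}$. Take $1/4$-nets of the coordinate balls and of the convex body of remainders, each in its own norm. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets.

For two sparse parts, $\log n\le Cj\log L$ and $K=CM\rho$. In the other three cases, $\log n\le Ck$ and $K=Cj^{-1/2}$. Lemma 1 with $\omega=d^{-1/3}$ yields

$$\|A-\mathbb E[A\mid\mathcal E]\|\le CM\rho L^{-1/4}\sqrt{\log L}=o(\zeta y).$$

The conditional mean has constant entries of size $O(\delta^2)$ on each of its two blocks, apart from the zero diagonal. Since $P\mathbf 1=0$, we get $\|P\,\mathbb E[A\mid\mathcal E]\|=O(\delta^2)$.

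*Cross terms.* We have $|X_{a\beta}|\le|(F_a-g)\cdot z_\beta|+2q_{a\beta}^2$. Its average over $\beta$ is $O(\delta_0\delta)$, and so is its conditional mean. By (A2), the first bound of (B4) and Lemma 1,

$$|X_{a\beta}|\le C\delta_0M^2\rho=o(\zeta y^2).$$

At $t=0$, the same three steps applied successively on $\mathcal E_0$ establish (B1) and start the continuity argument. ∎

## Appendix C: Isolating one pair

Let primes denote a trajectory controlled up to $\tau$. Label a pair attaining $h'(\tau)$ as $\{1,2\}$. Define the *boosted* data $\xi$ by

$$G_1=G_1'-\epsilon G_2',\qquad G_2=G_2'-\epsilon G_1',\qquad\epsilon=\rho L^{-3/2},$$

leaving the other rows and the teacher unchanged.

**Proposition 5.** *In the boosted trajectory, $q_{12}$ first reaches $-L^{-5}$ at a time $t_1=(1+o(1))t_*$ with $t_1<\tau$.*

*On $[0,t_1]$ we have $\|Z\|\le C$ and $|s_c-1|\le CL^{-10}$, and all other overlaps are $O(L^2\rho)$.*

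*At $t_1$ we have $|s_1-s_2|\le C\rho$ and $|w_c-w_c'|\le\delta L^4$ for $c\ge3$. Both $w_1$ and $w_2$ are then within $\delta L^4$ of $\mathrm{span}(w_1',w_2')$.*

*Proof.* Put $x=-q_{12}$, $x'=-q_{12}'$ and $D=x-x'$. By (B6), the ratio $x'/h'$ cannot cross $1-C\zeta$ upward. Hence $x'\ge(1-C\zeta)h'$ on $[0,\tau]$. In particular,

$$y'\le2x',\qquad\int(y'-x')\le C.$$

Initially $\Delta w_1=-\epsilon w_2'+O(\epsilon\delta)$, symmetrically for $\Delta w_2$, and $\Delta w_c=O(\epsilon/k)$ for $c\ge3$. So $D(0)=(2+o(1))\epsilon$ and $\|\Delta Z(0)\|_F\le C\epsilon$. All other entries of $\Delta\Omega(0)$ are $O(\epsilon\rho)$.

We work up to the first time in $[0,\tau]$ at which one of the following bounds is saturated:

$$x\le L^{-5},\qquad\|\Delta Z\|_F\le L^{1/20}D,\qquad|\Delta q|\le\zeta y'\ \text{ for all overlaps except }q_{12}.\tag{C1}$$

Omitting $q_{12}$, we have $\sum_{\beta\ne\alpha}(\Delta q_{\alpha\beta})^4\le(\zeta y')^2\|\Delta\Omega\|_F^2\le\delta^2$, so (A2) applies. Bounding $\|\Delta A\|$ by its Frobenius norm also gives $\|P\bar A\|\le2\zeta y'+2x^2$.

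*Norms.* By (A1) and (C1), both $D$ and $x$ have logarithmic derivative $o(1)$. Moreover,

$$\tfrac d{dt}\Delta s_c=(-4+o(1))\Delta s_c+O\big(\rho D+x^2D\,\mathbf 1_{c\le2}\big).$$

It follows that

$$|\Delta s_c|\le C\big(\rho D+x^2D\,\mathbf 1_{c\le2}\big)\le Cx^2.\tag{C2}$$

*The leading overlap.* Subtracting the two equations for $q_{12}$ now gives

$$\dot D/D=2(x+x')+O(\mathcal R),\qquad\mathcal R=L^{1/10}\delta+\rho e^{-t}+x^2.\tag{C3}$$

Together with (B5), this shows $\dot x\ge x^2$ for $t\ge L$. Therefore $\int x^2\le CL^{-5}$, $\int x\le CL$ and $\int\mathcal R=o(1)$.

Lemma 2 with $J=H'$ and $\vartheta\le Cx$ gives

$$\tfrac d{dt}\log\|\Delta Z\|_F\le2(x+x')+C\big(\mathcal R+y_\circ'+\zeta y'+y'-x'\big).$$

Comparing with (C3) yields $\|\Delta Z\|_F\le CD$. This improves the second bound of (C1).

Let $\ell=D/(xx')=1/x'-1/x$. By (B5) and (C3), $\frac d{dt}\log\ell=O(\zeta x'+\mathcal R)$. Thus

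$$\ell=(2+o(1))L^{-3/2}/\rho$$

throughout. In particular $x'\le1/\ell\le L^{3/2}\rho$, so the time $\tau$ is not reached.

*The other overlaps.* By (A1), (A2) and (C2),

$$\tfrac d{dt}|\Delta q|\le\big((4+C\zeta)y'+C\rho e^{-t}\big)|\Delta q|+C(\delta_0D+x^2x').$$

By (B3), the integrating factor is comparable to $x'^2$. Using $D/x'^2=\ell(1+\ell x)$ and $\int(1+\ell x)\le C/\rho$, we obtain

$$|\Delta q|\le Cx'^2\Big[\frac\epsilon\rho+\int\Big(\frac{\delta_0D}{x'^2}+\frac{x^2}{x'}\Big)\Big]\le C\frac{\delta_0}\rho\,\ell x'^2=o(\zeta y').$$

This improves the third bound of (C1). So the first bound is the one saturated, and this defines $t_1$. Since $x'(t_1)\sim1/\ell\gg\rho$, (B3) gives $t_1=(1+o(1))t_*$.

*Positions at $t_1$.* For $c\ge3$, (A2) and (C2) give $|\Delta\dot w_c|\le Cx'D$. Its integral is at most $CL^3\delta$.

For $c\le2$, the derivative $\Delta\dot w_c$ also contains a combination of $w_1,w_2$ with coefficients $O(x^2)$. Let $r$ be the sum of the distances from $\Delta w_1$ and $\Delta w_2$ to the fixed plane $\mathrm{span}(w_1'(t_1),w_2'(t_1))$. Since $|\dot w_c'|\le C\rho$ and $t_1-t\le C/x$,

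$$\dot r\le Cx^2(r+\rho/x)+Cx'D.$$

Thus $r(t_1)\le CL^3\delta$.

Finally, the terms in $x^3$ cancel in the equation for $s_1-s_2$. This leaves $\frac d{dt}(s_1-s_2)=(-4+o(1))(s_1-s_2)+O(\delta_0)$, which gives the remaining claim. ∎

**Lemma 6.** *Let $\mathcal G$ be an event of probability $1-o(1)$ on which the trajectory is controlled up to $\tau$. The boosted versions of the data in $\mathcal G$ form an event of probability $1-o(1)$.*

*Proof.* Partition $\mathcal G$ according to the selected pair. On each part, the boost is linear with determinant $(1-\epsilon^2)^d=1-o(1)$. It changes the Gaussian log-density by $O(d\epsilon\rho)=O(L^{-1/2})$. So it preserves the probability of each part up to a uniform factor $1+o(1)$.

The images are disjoint. Indeed, by Proposition 5 the selected pair can be recovered from $\xi$ as the first pair whose overlap reaches $-L^{-5}$. ∎

## Appendix D: A flow without student–student forces

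Let $\mathcal T(w)=\sum_i(v_i\cdot w)^2v_i$, applied to matrices row by row. Given a controlled trajectory and a grid time $t_0\le\tau$, define the *free flow* by $Y(0)=W(t_0)/2$ and

$$\dot Y=P[\mathcal T(Y)-S_Y^2Y]+\Lambda_YY,\qquad\Lambda_Y=\frac1k\sum_c\big(|Y_c|^6-\mathcal T(Y_c)\cdot Y_c\big).\tag{D1}$$

Here $S_Y=\mathrm{diag}(|Y_c|^2)$. Put $\lambda=\sqrt\phi$, so that $\dot\lambda=(\lambda^6-\lambda^4)\lambda$ and $\lambda\asymp(1+t)^{-1/4}$.

The symbol $\kappa$ denotes any function of the form $\lambda\delta L^C$. We choose $C_*$ after all such exponents. Then, for $t\le T$,

$$\int_0^t\kappa\le\delta L^C\lambda^{-3}=o(1),\qquad\kappa\le\lambda^4.$$

Let $B=L^{20}$. Call $\hat Y=Y/\lambda$ *flat* if:

- its rows have norm at most $2$, and $\|\hat Y\|\le B$;
- $|\hat Y_c\cdot v_i|$, $|\hat Y_c\cdot\hat Y_b|$ and $|\hat Y_c\cdot\hat Y_b(0)|$ are at most $B\delta$ for all $i$ and all $b\ne c$;
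- the matrix $A$ built from $(\hat Y,V)$ satisfies $\|PA\|\le B\delta$.

**Proposition 7.** *With probability $1-o(1)$, for all grid times $t_0\le\tau$ and all $t\le T$, the matrix $\hat Y$ is flat and*

$$|Y_c|^4=\lambda^4+O(\kappa)=(1+o(1))\lambda^4,\qquad\Lambda_Y=\lambda^6+O(\kappa).\tag{D2}$$

*Proof.* Flatness holds initially by (B1). Suppose it holds on $[0,t]$. Then $|\mathcal T(Y_c)|$ and the mean subtracted by $P$ are both at most $\kappa\lambda$. While $\omega=\max_c\big|\log|\hat Y_c|^2\big|$ is $o(1)$,

$$\dot\omega\le\big((6+o(1))\lambda^6-(4-o(1))\lambda^4\big)\omega+\kappa\le\kappa,$$

because $\lambda^2\le1/4$. Since $\omega(0)\le C\rho$, this proves (D2).

Now take two flat trajectories. The teacher block $A^{\rm t}=(YV^\intercal)^{\odot2}$ satisfies

$$\|P\Delta\mathcal T\|_F\le C\|\Delta A^{\rm t}\|_F+\|P\bar A^{\rm t}\|\,\|\Delta V\|_F\le\kappa\big(\|\Delta Y\|_F+\lambda\|\Delta V\|_F\big).$$

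Cauchy–Schwarz also gives

$$|\Delta\Lambda_Y|\,\|\bar Y\|_F\le(C\lambda^6+\kappa)\|\Delta Y\|_F+\kappa\lambda\|\Delta V\|_F.$$

With (A3) and (D2), these imply

$$\tfrac d{dt}\|\Delta\hat Y\|_F\le(C\lambda^6+\kappa)\|\Delta\hat Y\|_F+\kappa\|\Delta V\|_F.$$

Since $\int\lambda^6<\infty$, (B4) shows that $\hat Y(t)$ is $CL^4$-Lipschitz in $\xi$. This holds on the symmetric event of control up to $t_0$ and flatness up to $t$.

Apply Lemma 1 three times, each time restricting to the symmetric event on which the previous conclusions hold.

1. Bilinear forms in $\hat Y$ have conditional mean zero, by the symmetry $\xi\mapsto-\xi$. Nets of size $e^{Ck}$ give $\|\hat Y\|\le CL^4$.
2. By exchangeability, the inner products in the definition of flatness then have conditional mean $O(L^4\delta)$. So all of them are at most $L^5\delta$ in absolute value.
3. Bilinear forms in $A$ are now $CL^{13}\delta$-Lipschitz. Treating the conditional mean as in Proposition 4 gives $\|PA\|\le CL^{13}\delta$.

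These bounds and (D2) strictly improve flatness, which therefore persists until $T$. ∎

## Appendix E: Condensation and the second plateau

We now prove the theorem. By Lemma 6, it suffices to treat boosted data whose unboosted version satisfies Propositions 4 and 7.

Let $W_*$ be the unboosted student at the last grid time before $t_1$. Let $\mathcal P$ be the span of its first two rows, which are nearly orthonormal.

For $t\ge t_1$, solve $\dot\lambda=(\Lambda-\lambda^4)\lambda$ with $\lambda(t_1)=1$, using the true multiplier $\Lambda$. Put $Y=\lambda W_*$ and $\Lambda_Y=\Lambda$. Let $t_c$ be the first time at which $\lambda=1/2$. From $t_c$ on, let $(\lambda,Y,\Lambda_Y)$ follow the free flow.

In both periods, $Y/\lambda$ is flat and

$$|Y_c|^4=\lambda^4+O(\kappa),\qquad\dot\lambda/\lambda=\Lambda_Y-\lambda^4+O(\kappa).\tag{E1}$$

Before $t_c$, the matrix $Y$ solves the first equation of (D1) up to a residual with rows $O(\delta L^C)$.

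Call the neurons $c\ge3$ the *bulk*. A subscript $\flat$ restricts to them, and $P_\flat$ centers over them. Put

$$\Xi=P_\flat(W_\flat-Y_\flat),\qquad E_c=|\Xi_c|/\lambda.$$

For the pair, put

$$u=\tfrac{w_1-w_2}2,\qquad m=\tfrac{w_1+w_2}2,\qquad U=|u|^2,\qquad N=|m|^2,$$

$$s=U+N,\qquad\chi=u\cdot m,\qquad\hat u=u/|u|,\qquad p=Um.$$

Let $\delta_1=\delta L^{C_1}$ and $\delta_2=\delta L^{C_2}$. We choose $C_1$, then $C_2$, then $C_*$. The symbol $L'$ denotes a power of $L$ that may depend on $C_1$ but not on $C_2$. Plain constants $C$ depend on neither, while $\kappa$ may depend on both.

We run a continuity argument on $[t_1,T]$ under the hypotheses

$$\sum_{c\ge3}(E_c-\delta_1)_+^2\le\delta_2^2,\tag{H1}$$

$$\begin{gathered}s\ge0.9,\qquad N\le U,\qquad|p|\le L,\qquad\min(t,t_c)\le t_1+L^6,\\ \mathrm{dist}(\hat u,\mathcal P)\le\delta_2,\qquad\mathrm{dist}(p,\mathcal P)\le\delta_2.\end{gathered}\tag{H2}$$

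They hold strictly at $t_1$ by Proposition 5.

### 1. Consequences of the hypotheses

The mean row of $W_\flat-Y_\flat$ is $O(L/k)=o(\lambda\delta)$. We can therefore write

$$W_\flat=Y_\flat+\Xi^1+\Xi^2,\qquad\max_c|\Xi_c^1|\le2\lambda\delta_1,\qquad\|\Xi^2\|_F\le\lambda\delta_2.\tag{E2}$$

In particular, $\|W_\flat\|+\|W_\flat-Y_\flat\|_F\le\lambda L'$. Flatness and (H2) give, for $e\in\{\hat u,p\}$,

$$\|Ve\|_4^2\le\delta L',\qquad\|W_\flat e\|_4^2\le\lambda^2\delta L',\qquad\|W_\flat\hat u\|_\infty\le C\lambda\delta_2.\tag{E3}$$

Let $A_\flat$ be the bulk–bulk block of $A$. Adding $\Xi^1$ to $Y_\flat$ changes the Gram matrix by at most $\lambda^2L'$ in Frobenius norm, while overlaps stay below $\lambda^2\delta L'$. Adding $\Xi^2$ changes it by at most $\lambda^2\delta_2L'$, while overlaps stay below $C\lambda^2\delta_2$. Hence

$$\|A_\flat(W)-A_\flat(Y)\|_F\le\lambda^4\delta L'.\tag{E4}$$

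The same bounds show that off-diagonal bulk terms contribute $O(\lambda^6\delta L^C+\lambda^6\delta_2^2L')$ to $Q_3^{11}$. The tensor of the pair is

$$w_1^{\otimes3}+w_2^{\otimes3}=6\,\mathrm{sym}(\hat u\otimes\hat u\otimes p)+2U^{-3}p^{\otimes3}.$$

Consequently

$$\begin{aligned}Q_3^{11}&=\tfrac1k\textstyle\sum_{c\ge3}s_c^3+O(\lambda^6\delta L^C+L'|p|/k),\\ Q_3^{01}&=\tfrac1k\textstyle\sum_{c\ge3}\mathcal T(w_c)\cdot w_c+O(L'|p|/k).\end{aligned}\tag{E5}$$

Before $t_c$, these identities and the norm constraint give

$$\Lambda=\lambda^6+O(\delta L'),\qquad2s/k=1-\lambda^2+O(\delta L').\tag{E6}$$

After $t_c$, the same relations hold with errors $o(1)$. Thus $\Lambda\le1+o(1)$ always, and $U\ge k/8$ after $t_c$.

### 2. The pair

Let

$$R(e,\tilde e)=\sum_i(v_i\cdot e)(v_i\cdot\tilde e)v_i-\sum_{c\ge3}(w_c\cdot e)(w_c\cdot\tilde e)w_c.$$

Expanding (2) gives the exact equations

$$\begin{aligned}\dot u&=(\Lambda-4UN-4\chi^2)u-4s\chi m+2R(u,m),\\ \dot m&=(\Lambda-2U^2-2N^2-4\chi^2)m-4s\chi u+R(u,u)+R(m,m)-g.\end{aligned}$$

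By (E3), $|R(e,\tilde e)|\le\delta L'$ for $e,\tilde e\in\{\hat u,p\}$. The bulk contributes $O(\delta L')$ to $g$, by (E2)–(E4). The pair contributes $O(UL'/k)$. The external terms in the two equations are therefore $O(\delta L'U^{-1/2})$ and $O(\delta L'U)$, respectively.

It follows that $\dot\chi=(2\Lambda-6s^2-8\chi^2)\chi+O(\delta L'U^{3/2})$, and hence

$$\tfrac d{dt}\big(\sqrt U|\chi|\big)\le-2s^2\sqrt U|\chi|+\delta L's^2.$$

Initially $|\chi|=|s_1-s_2|/4\le C\rho$, so $\sqrt U|\chi|\le\delta L'$ throughout. All terms containing $\chi$ can now be absorbed into the errors. This leaves

$$\begin{gathered}\dot U=2U(\Lambda-4UN)+O(\delta L'),\qquad|\dot{\hat u}|\le\delta L'/U,\\ \dot p=(3\Lambda-2s^2-4UN)p+O(\delta L'U^2).\end{gathered}\tag{E7}$$

*Anti-alignment.* Until $U$ first reaches $4$, (E6) gives $\Lambda=1+O(\delta L')$. With $\theta=(U-N)/s$,

$$\dot s=2s(1-s^2)+2s^3\theta^3+O(\delta L'),\qquad\dot\theta=2s^2\theta^2(1-\theta^2)+O(\delta L').$$

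So $s\ge1-CL^{-10}$. Since $\theta(t_1)\ge L^{-5}/2$, it takes time at most $CL^5$ to reach $1-\theta^2\le1/128$, and $\int\theta^2\le C$ over that time.

From then on $4UN=s^2(1-\theta^2)\le1/2$. Hence $U$ reaches $4$ after a further time $O(1)$. Call this time $t_2$.

On $[t_1,t_2]$, the coefficient of $p$ in (E7) is

$$3\Lambda-3s^2+s^2\theta^2\le CL^{-10}+C\theta^2.$$

This bound has integral $O(1)$, so $\mathrm{dist}(p,\mathcal P)\le\delta L'$. Also $|p|\le8$ on this interval. At $t_2$ we have $\dot U\ge0$, which forces $|p|\le1+o(1)$.

*Growth.* While $U\ge3$, the coefficient of $p$ is at most $-U^2$. Therefore

$$|p|\le1.1\,e^{-9(t-t_2)}+\delta L',\qquad\mathrm{dist}(p,\mathcal P)\le\delta L'.$$

We have $\frac d{dt}\log U=2\Lambda-8|p|^2/U+O(\delta L')$. Before $t_c$, the middle term integrates to at most $0.2<\log(4/3)$ in absolute value, and $\Lambda\ge1/64-o(1)$. Hence $U\ge3e^{(t-t_2)/40}$ until $t_c$. As $U\le k$, we conclude that $t_c\le t_1+CL^5$.

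Finally, $\int dt/U\le CL^5+8T/k$, so $\mathrm{dist}(\hat u,\mathcal P)\le\delta L'$. For $C_2$ large, every part of (H2) is strictly improved. We also record that

$$|p|\le\delta L'\quad\text{for }t\ge t_1+L^6.\tag{E8}$$

### 3. The bulk

The common mean forces disappear under $P_\flat$, so

$$\dot\Xi=\Lambda_Y\Xi+P_\flat\big[\mathcal T(W_\flat)-\mathcal T(Y_\flat)-(S^2W-S_Y^2Y)_\flat+(\Lambda-\Lambda_Y)W_\flat+\Phi\big].$$

Here $\Phi$ consists of $A_\flat(W)W_\flat$, the force exerted by the pair, and the residual of $Y$ before $t_c$.

*Forces within the bulk.* By flatness, the rows of $A_\flat(Y)Y_\flat$ are $O(\lambda^5\delta L^C)$, and $\|P_\flat A_\flat(Y)\|\le\lambda^4B\delta$. With (E2) and (E4),

$$\big\|P_\flat[A_\flat(W)W_\flat-A_\flat(Y)Y_\flat]\big\|_F\le\lambda^5\delta L'.$$

*Force from the pair.* On neuron $c$, this force equals

$$-2(\hat u\cdot w_c)^2p-4(\hat u\cdot w_c)(p\cdot w_c)\hat u-2U^{-3}(p\cdot w_c)^2p.$$

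By (E3), its Frobenius norm is at most $\lambda^2\delta L'$. For $t\ge t_1+L^6$, (E8) and the sup-norm bound in (E3) improve this to $\lambda^2\delta\delta_2L'\le\kappa\lambda\delta$.

*One-neuron terms.* Replacing $w_c$ by $Y_c+\Xi_c$ costs $O(\lambda^5\delta)$ per row. The difference of teacher forces is then at most $\kappa|\Xi_c|$. By (A3) and (E1), the self-interaction contracts $|\Xi_c|$ at rate at least $\lambda^4-\kappa$.

Let $E_{\rm rms}$ be the root mean square of the $E_c$. The means that $P_\flat$ subtracts from these two terms are at most $\kappa\lambda E_{\rm rms}$. This is immediate for the teacher force. For the self-interaction, write the difference as $\overline{s_c^2}\,\Xi_c+\Delta(s_c^2)\bar w_c$. Use $\sum_c\Xi_c=0$ and $\overline{s_c^2}=\lambda^4+O(\kappa)$ for the first part, and the operator-norm bound $\lambda L'$ for the second.

*The multiplier.* Before $t_c$ we have $\Lambda=\Lambda_Y$. Afterwards, (D1), (E5) and (E8) give

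$$|\Lambda-\Lambda_Y|\le(C\lambda^6+\kappa)E_{\rm rms}+\lambda^4\delta L^C.$$

Collect these estimates and divide by $\lambda$. Using (E1) and $\int\lambda^4\le CL^6$, we find

$$\dot E_c\le\kappa E_c+(\kappa+C\lambda^6\mathbf 1_{t>t_c})E_{\rm rms}+\lambda^4\delta L^C+\psi_c,\qquad\psi_c\ge0,\quad\int\|\psi\|_2\le\delta L'.$$

The coefficients of $E_c$ and $E_{\rm rms}$ have bounded integrals. Gronwall's inequality first gives

$$E_{\rm rms}\le\delta L^C+\delta L'/\sqrt k\le2\delta L^C.$$

Applied to each row, it then gives $E_c\le\delta L^C+C\int\psi_c$.

Choose $C_1$ larger than this last exponent. Then $\sum_c(E_c-\delta_1)_+^2\le(\delta L')^2$, which strictly improves (H1) once $C_2$ is large. With $C_*$ chosen last, (H1) and (H2) hold on all of $[t_1,T]$.

### 4. Conclusion

After $t_c$, we have $\lambda^2=\phi(t-t_c)$ by definition. On $[t_1,t_c]$, (E6) shows that $\lambda^2$ solves (3) up to an error $o(1)$, with terminal value $1/4$. In backward time the fixed point $1$ of (3) is attracting. Hence $\lambda^2=\phi(t-t_c)+o(1)$ uniformly on this interval.

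For $t\ge t_1$, the four parts of the theorem follow.

1. Part 1 follows from (E6), $s_{1,2}=s\pm2\chi$ and $|m|=|p|/U=O(1)$.
2. Part 2 follows from (E1) and (E2).
3. Equation (E5) gives $Q_3^{11}=\phi^3+o(1)$ and $Q_3^{01}=o(1)$, while $Q_3^{00}=1+o(1)$ on $\mathcal E_0$. The pair contributes $4U^2/k^2+o(1)$ to $Q_2^{11}/k$, and all remaining terms contribute $O(L'/k)$.
4. Part 4 follows from flatness and (E2) for the bulk. For the pair it follows from (H2) and $w_{1,2}=\pm\sqrt U\hat u+p/U$.

Finally, $\lambda(t_1)=1$ implies $\phi(t-t_c)=1-o(1)$ for $t\le t_1$. On that interval all four parts follow from Proposition 5, using $\sum_{\beta\ne\alpha}|q_{\alpha\beta}|^3\le C\max_{\beta\ne\alpha}|q_{\alpha\beta}|=o(1)$. ∎
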